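\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cQ{\mathcal Q}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\eps{\varepsilon}

\begin{document}
\title{How Much Does a Best-Match Score Certify\\ about a Random Partition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score $F^*_{wo}$ of DeWolfe, Pra\l{}at and Th\'eberge compares clusterings with overlaps and outliers, and equals $1$ only when they are identical.
We determine what a smaller score certifies when the ground truth is a uniformly random partition into $k$ clusters of size $s$, with $k,s\to\infty$.
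If the detected clustering is unrestricted, there is a sharp threshold at $3/4$.
Every lower score can be obtained by knowing a single true cluster.
The information needed for a score $f>3/4$ is a fraction $(4f-3)/(2f-1)+o(1)$ of that in the ground truth.
The extremal clusterings are exponentially large in $s$, so we also find the exact fraction under a bound on the overlap, and the threshold for fixed $s$.
Finally, we determine how far redesigning the score can help in the same setting.
Among best-match measures with the one-sided robustness of $F^*_{wo}$, the lowest threshold is $(\sqrt5-1)/2$; with no robustness required, it is $1/2$.
\end{abstract}

\section{Introduction}
A benchmark for clustering algorithms hides a ground truth in the data and scores each algorithm's output against it.
A high score is then read as evidence that much of the ground truth was found.
For outputs with overlaps and outliers, DeWolfe, Pra\l{}at and Th\'eberge~\cite{dpt} introduced the score $F^*_{wo}$, which gives every cluster its best Jaccard match in the other clustering and averages the results.
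They show that a score of $1$ determines the ground truth \cite[Proposition~1]{dpt}, and that the underlying one-sided average is robust to moving one object \cite[Lemma~4]{dpt}.

In this note, we ask how far the first guarantee extends to scores below $1$, and we answer with matching constructions and lower bounds for random partitions.
When the true clusters are many, large and of equal size, a non-overlapping output needs a fraction $f+o(1)$ of the information in the ground truth to score $f$.
An unrestricted output can approach $3/4$ with a vanishing fraction, and $3/4$ is the exact limit.
The second guarantee is partly responsible: it forces a threshold of at least $0.618\ldots$ on every best-match measure.
We find the whole trade-off between the robustness of such a measure and its threshold.

\section{Related Work}
The closest earlier work is that of McDaid, Greene and Hurley~\cite{mgh}.
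They observed that the overlapping NMI of~\cite{lfk} awards at least $1/2$ to two nearly useless outputs: one true cluster on its own, and the family of all non-empty sets.
Each is perfect in one direction of the comparison.
Lutov, Khayati and Cudr\'e-Mauroux~\cite{lutov} made the second observation for the average $F_1$ score~\cite{yl}, and proposed combining the two directions by a harmonic mean.
Our constructions start from these two examples.
Their union gains nothing, since the second contains the first.
We instead balance the number of blind guesses against the number of noisy copies of the known cluster, so that both directions are large at once.
We are not aware of earlier bounds showing that an example of this kind is optimal.

Our null model is the permutation model used to adjust indices for chance~\cite{ari,ami}, and to define the constant baseline property of G\"osgens, Tikhonov and Prokhorenkova~\cite{gtp}.
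Those works concern the expected score of a partition.
We study the upper tail, maximized over all clusterings.
Passing from tail probabilities to information is a standard use of Fano's method; see, for example,~\cite{dw}.

Finally, the optimal measures in Theorem~\ref{thm:tradeoff} interpolate between $F^*_{wo}$-type averages and the Hausdorff distance.
Rank-based relaxations of the Hausdorff distance are familiar from image matching~\cite{hkr}.
The only external fact about set similarity that we use is that $1-|A\cap B|/|A\cup B|$ satisfies the triangle inequality~\cite{kosub}.

\section{The Method}
We first recall the definitions of~\cite{dpt}.
A \textit{clustering} $\cA$ of a set $X$ of $n$ objects is a set of non-empty subsets of $X$.
Its set of \textit{outliers} is $O_\cA=X\setminus\bigcup\cA$, and its \textit{overlap} is the largest number of clusters containing one object.
Write $\|\cA\|=\sum_{A\in\cA}|A|$, and call $|A|/\|\cA\|$ the \textit{weight} of $A$.
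Let $F^*(A,B)=|A\cap B|/|A\cup B|$ and $F^*(A,\cB)=\max_{B\in\cB}F^*(A,B)$, where an empty maximum is $0$.
Then
\begin{align}
\hat F^*_w(\cA,\cB)&=\sum_{A\in\cA}\frac{|A|}{\|\cA\|}F^*(A,\cB),\notag\\
\hat F^*_{wo}(\cA,\cB)&=\frac{|O_\cA|}{n}F^*(O_\cA,O_\cB)+\frac{n-|O_\cA|}{n}\hat F^*_w(\cA,\cB),\label{eq:def}
\end{align}
where terms with coefficient zero are dropped.
The score $F^*_{wo}(\cA,\cB)$ is the mean of $\hat F^*_{wo}(\cA,\cB)$ and $\hat F^*_{wo}(\cB,\cA)$.

The \textit{ground truth} $\cT=\{T_1,\dots,T_k\}$ is a uniformly random partition of $X$ with prescribed sizes $|T_i|=s_i$, where $s=s_1\ge\dots\ge s_k$.
It is \textit{balanced} if every $s_i$ equals $s$.
Except in Theorem~\ref{thm:fixed}, all limits are taken with
\[
s\to\infty\qquad\text{and}\qquad L:=\ln(n/s)\to\infty,
\]
at arbitrary relative speeds.
Since $\cT$ has no outliers, every clustering $\cC$ has $F^*_{wo}(\cC,\cT)=(R+P)/2$, where
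\[
R=\frac1n\sum_{i}s_iF^*(T_i,\cC),\qquad P=\frac{|\bigcup\cC|}{n}\,\hat F^*_w(\cC,\cT).
\]

For a similarity measure $G$, we define the \textit{information certified} by a score $f$ as
\[
I_G(f)=-\ln\max_{\cC}\Pr\big[G(\cC,\cT)\ge f\big].
\]
We write $I(f)$ when $G=F^*_{wo}$, and $I_\Delta(f)$ if, in addition, $\cC$ is restricted to overlap at most $\Delta$.
Outliers in $\cC$ are always allowed.
So $e^{-I(f)}$ is the worst-case $p$-value of the score.
The next proposition explains the name.

\begin{prop}\label{prop:mi}
If a random clustering $\cC$, which may depend on $\cT$, has $F^*_{wo}(\cC,\cT)\ge f$ with probability $q$, then its mutual information with $\cT$ is at least $qI(f)-\ln2$.
Some such $\cC$ has $q=1$ and mutual information exactly $I(f)$.
The same holds for $I_\Delta$ under the overlap restriction.
\end{prop}
\begin{proof}
Under the product of the two marginal laws, the event has probability $q_0\le e^{-I(f)}$.
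By data processing, the mutual information is at least the binary relative entropy $D(q\|q_0)\ge q\ln(1/q_0)-\ln2$.
For the converse, obtain $\cC$ by applying a uniformly random permutation of $X$ to a maximizer, and draw $\cT$ uniformly from the ground truths against which $\cC$ scores at least $f$.
By symmetry $\cT$ is uniform.
Given $\cC$, it is uniform on a fraction $e^{-I(f)}$ of all ground truths.
\end{proof}

For scale, a balanced ground truth has entropy $\ln\frac{n!}{(s!)^k\,k!}=(1-o(1))\,n\ln k$.
Learning that a given $s$-set is one of its clusters is worth $\ln\big(\binom ns/k\big)=(1+o(1))\,s\ln k$.

\section{Properties}
\subsection{What the Score Certifies}
Our first theorem shows that $I(f)$ changes its order of magnitude at $3/4$.

\begin{thm}\label{thm:main}
Let the ground truth be balanced and let $f$ be fixed. Then
\[
I(f)=\begin{cases}
0 & \text{if } f\le 1/2,\\[2pt]
(4f-2+o(1))\,s\ln k & \text{if } 1/2<f<3/4,\\[2pt]
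\Big(\dfrac{4f-3}{2f-1}+o(1)\Big)\,n\ln k & \text{if } 3/4\le f\le1.
\end{cases}
\]
Moreover, if $f<3/4$ and $s,k$ are large, then for each $s$-set $K$ there is a clustering that scores at least $f$ against every ground truth containing $K$.
\end{thm}

The idea behind the last statement is to output all sets of size at most $s$, which makes $R=1$.
We then add all sets formed from $K$ and slightly more than $s$ further objects.
These carry almost all of the weight, and each has similarity almost $1/2$ with $K$.
The lower bounds say that nothing does better: with $k^{xs}$ clusters one can gain about $x$ in $R$ for free, but then $P$ is at most about $1/(1+x)$.

The same trade-off governs arbitrary cluster sizes.
Write $z_+=\max\{z,0\}$ and
\[
m(x)=\frac1n\sum_i\min\{s_i,xs\}.
\]

\begin{thm}\label{thm:general}
Let the sizes $s_i$ be arbitrary, fix $f\in(1/2,1)$, and suppose that $\ln\Delta/(sL)\to\lambda\in(0,\infty]$.
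Put $\Lambda=\min\{\lambda,\frac{2-2f}{2f-1}\}$.
Then $I_\Delta(f)=(\rho+o(1))\,nL$, where
\[
\rho=\min_{0\le x\le\Lambda}\Big(2f-\frac1{1+x}-m(x)\Big)_+ .
\]
The case $\lambda=\infty$ includes $I(f)$.
\end{thm}

\begin{remark}
For $\lambda=\infty$, we have $\rho=0$ exactly when
\begin{equation}\label{eq:threshold}
f\le f_0:=\max_{0\le x\le1}\frac12\Big(m(x)+\frac1{1+x}\Big).
\end{equation}
Indeed, $m\le1$, so any $x$ with $m(x)+1/(1+x)\ge2f$ automatically satisfies $x\le\Lambda$.
Since $m(1)=1$, we always have $f_0\ge3/4$.
Balanced ground truths are therefore the most favourable case for the score.
\end{remark}

These extremal clusterings are far larger than the output of a typical algorithm.
The next theorem treats moderate overlaps.

\begin{thm}\label{thm:bounded}
Let the ground truth be balanced and fix $f\in(0,1)$.
If $\Delta\ge1$ is a fixed integer, then $I_\Delta(f)=(\rho+o(1))\,n\ln k$, where $\rho\in(0,1)$ is the unique solution of
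\[
\phi_\Delta(\rho):=\frac12\Big(\rho+\frac{\Delta\rho}{1+(\Delta-1)\rho}\Big)=f .
\]
If $\Delta\to\infty$ and $\ln\Delta=o(s\ln k)$, then $I_\Delta(f)=((2f-1)_++o(1))\,n\ln k$.
\end{thm}

In particular, $\rho=f$ when $\Delta=1$, and $\rho<f$ as soon as any overlap is allowed.
When the true clusters are small, outputs of polynomial size already go beyond $3/4$.

\begin{thm}\label{thm:fixed}
Let the ground truth be balanced, with $s\ge2$ fixed and $k\to\infty$, and put $f_s=\frac{3s-1}{4s-2}$.
For fixed $f<f_s$ we have $I(f)=o(n\ln k)$, witnessed by clusterings with $O(n^s)$ clusters.
For fixed $f\in(f_s,1]$ we have $I(f)\ge(2(f-f_s)-o(1))\,n\ln k$.
\end{thm}

For example, $f_2=5/6$.
Theorems~\ref{thm:main}--\ref{thm:fixed} are proved in Appendix~\ref{app:score}.

\subsection{How Far the Score Can Be Improved}
One could try other cluster weights, or another way of combining the two directions.
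To cover all such changes, call $G$ a \textit{best-match measure} if it comes with a one-sided score $\hat G$, with values in $[0,1]$, such that for all clusterings without outliers
\begin{equation}\label{eq:bm}
\hat G(\cA,\cB)\ge\min_{A\in\cA}F^*(A,\cB)
\qquad\text{and}\qquad
G(\cA,\cB)\ge\min\{\hat G(\cA,\cB),\hat G(\cB,\cA)\}.
\end{equation}
Any weighted mean or quantile may be used at either stage.
Precision, recall or $F_1$ may also replace $F^*$, since each is at least $F^*$.

A \textit{step} adds one object to one cluster, or adds a single object cluster, provided that the resulting cluster is not already present.
For $0\le\alpha\le1$, we say that $G$ is \textit{$\alpha$-robust} if there is a constant $\kappa$, independent of $n$, such that
\[
|\hat G(\cA,\cB)-\hat G(\cA',\cB)|\le\kappa\,\|\cA\|^{-\alpha}
\]
whenever $\cA$ and $\cB$ have no outliers and $\cA'$ is obtained from $\cA$ by a step.
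Every best-match measure is $0$-robust.
The case $\alpha=1$ is the bound of \cite[Lemma~4]{dpt}.

\begin{thm}\label{thm:tradeoff}
Let the ground truth be balanced, fix $\alpha,f\in[0,1]$, and put
\[
\tau(\alpha)=\max\Big\{\frac12,\ \frac{\sqrt{\alpha^2+4\alpha}-\alpha}{2}\Big\}.
\]
\begin{enumerate}
\item Let $G$ be any $\alpha$-robust best-match measure.
If $f<\tau(\alpha)$ and $s,k$ are large, then for each $s$-set $K$ there is a clustering $\cC$ with $G(\cC,\cT)\ge f$ for every ground truth $\cT$ containing $K$.
Hence $I_G(f)\le(1+o(1))\,s\ln k$.
\item There is an $\alpha$-robust best-match measure $G_\alpha$ such that $I_{G_\alpha}(f)=\Omega(n\ln k)$ whenever $f>\tau(\alpha)$.
It is defined for all clusterings, is symmetric and label invariant, takes values in $[0,1]$, and equals $1$ exactly for identical clusterings.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:tradeoff}.
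The optimal measure for $\alpha=1$ is simply
\[
G_1(\cA,\cB)=\min\{\hat F^*_{wo}(\cA,\cB),\hat F^*_{wo}(\cB,\cA)\}.
\]
Thus replacing the final mean in $F^*_{wo}$ by a minimum lowers the threshold from $3/4$ to $\tau(1)=(\sqrt5-1)/2$, and no equally robust best-match measure does better.

\begin{remark}
The threshold disappears if \eqref{eq:bm} is given up.
In the spirit of the normalization in~\cite{mgh}, let $v_\cA=\|\cA\|+|O_\cA|$ and $H=G_1\cdot\min\{v_\cA,v_\cB\}/\max\{v_\cA,v_\cB\}$.
For fixed $f>0$, the event $H(\cC,\cT)\ge f$ forces $|\cC|\le n/f$ and $R\ge f$.
Lemma~\ref{lem:few} then gives $I_H(f)\ge(f-o(1))\,n\ln k$ for balanced ground truths.
The price is that $H$ penalizes near copies of correct clusters.
\end{remark}

\section{Examples}
Table~\ref{tab:rates} evaluates Theorems~\ref{thm:main} and~\ref{thm:bounded} at a few scores.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
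\toprule
Overlap allowed & $f=0.5$ & $f=0.75$ & $f=0.8$ & $f=0.9$\\
\midrule
$\Delta=1$ & 0.50 & 0.75 & 0.80 & 0.90\\
$\Delta=3$ & 0.37 & 0.65 & 0.72 & 0.85\\
$\Delta=n$ & 0 & 0.50 & 0.60 & 0.80\\
unrestricted & 0 & 0 & 0.33 & 0.75\\
\bottomrule
\end{tabular}
\caption{The limiting fraction of the entropy of a balanced ground truth certified by $F^*_{wo}\ge f$.}
\label{tab:rates}
\end{table}

The threshold is nearly reached at the size used in the first experiment of~\cite{dpt}, where $k=s=32$.
Take all $32$-sets and all $66$-sets containing one true cluster $K$.
Since $\binom{992}{34}>280\binom{1024}{32}$, we get $R=1$ and $P>\frac{280}{281}\cdot\frac{32}{66}$, for a score above $0.74$.
A balanced partition with $27$ of the $32$ objects correct in every cluster scores only $27/37<0.73$.

Benchmarks such as ABCD~\cite{abcd} use power-law cluster sizes.
Suppose that the fraction of objects in clusters of size at most $us$ tends to $\sqrt u$ for $0\le u\le1$, which corresponds to exponent $3/2$.
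Then $m(x)\to2\sqrt x-x$ on $[0,1]$, and the threshold \eqref{eq:threshold} tends to approximately $0.791$.

Outliers in the ground truth raise the attainable score further.
Suppose that they form a known set $O$ of size $\omega n$.
A clustering that covers exactly $X\setminus O$, and scores $f$ there, scores $\omega+(1-\omega)f$ on $X$.
Naming $O$ costs at most $n\ln2=o(nL)$.

\section{Conclusion}
For random partitions into many large equal clusters, we determined the information certified by $F^*_{wo}$, and the lowest threshold available to a best-match measure of given robustness.
The score has an exact interpretation for non-overlapping outputs, and certifies less as the permitted overlap grows.
These are worst-case results, and they do not say that ordinary algorithms produce inflated scores.
They do suggest reporting the overlap of an output together with its score.
Our lower bounds assume that the ground truth is a partition, and the exact rates for overlapping ground truths remain open.

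\appendix
\section{Proofs of Theorems \ref{thm:main}--\ref{thm:fixed}}\label{app:score}
We bound $R$ and $P$ in terms of the number of clusters, give one construction, and then combine the three lemmas.
Define the \textit{exponent} of a clustering by
\[
\ell(\cC)=\frac{\ln\max\{1,|\cC|\}}{sL}.
\]
All $o(1)$ terms are uniform over the clusterings and ground truths involved.
When $s,L\to\infty$, we have $\ln k\le\ln n=\ln s+L=o(sL)$.

Two estimates are used repeatedly. For real $t\ge0$,
\begin{equation}\label{eq:binom}
\sum_{j\le t}\binom nj\le\Big(\frac ns\Big)^t\Big(1+\frac sn\Big)^n\le e^{tL+s}.
\end{equation}
Next, let $B_1,\dots,B_k$ be disjoint sets of sizes $b_i\le s_i$, and put $b=\sum_ib_i$.
The probability that $B_i\subseteq T_i$ for all $i$ is $\prod_i(s_i)_{b_i}/(n)_b$, where $(a)_j$ is the falling factorial.
Since $(a/e)^j\le(a)_j\le a^j$ for $0\le j\le a$,
\begin{equation}\label{eq:prob}
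\prod_i\Big(\frac{s_i}{en}\Big)^{b_i}\le\Pr[B_i\subseteq T_i\text{ for all }i]\le e^{b-bL}.
\end{equation}

\begin{lem}\label{lem:few}
Let $s<n$ and $\eps=L^{-1/2}$.
For every clustering $\cC$ with exponent $\ell$ and every $y>0$,
\[
\Pr\Big[\sum_i\big(s_iF^*(T_i,\cC)-(\ell+\eps)s\big)_+\ge yn\Big]\le e^{2n-ynL}.
\]
Consequently, $\Pr[R\ge r]\le\exp\big(2n-(r-m(\ell+\eps))\,nL\big)$ for every $r$.
\end{lem}
\begin{proof}
Let $\cD$ consist of all subsets of those clusters of $\cC$ that have size at most $s/\eps$.
Since $1/\eps=\eps L$, we have $|\cD|\le|\cC|\,2^{s/\eps}\le e^{(\ell+\eps)sL}$.

Suppose that the event occurs, and let $J$ index the positive terms.
For $i\in J$, a best match $C$ of $T_i$ has $F^*(T_i,C)>\eps$, so $|C|\le s/\eps$.
Hence $D_i=C\cap T_i$ belongs to $\cD$, and $|D_i|\ge s_iF^*(T_i,\cC)$.
The sets $D_i$ are disjoint, and
\[
\sum_{i\in J}|D_i|\ge yn+|J|(\ell+\eps)s .
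\]
For a given $J$, at most $e^{|J|(\ell+\eps)sL}$ tuples of disjoint members of $\cD$ satisfy this inequality.
By \eqref{eq:prob}, each has $D_i\subseteq T_i$ for all $i\in J$ with probability at most $e^{n-ynL-|J|(\ell+\eps)sL}$.
Summing over the tuples and the $2^k\le e^n$ choices of $J$ proves the first bound.
The second follows from $z\le\min\{s_i,xs\}+(z-xs)_+$, which holds for all $z\le s_i$.
\end{proof}

For the next lemma, put $\delta=s^{-1/2}+L^{-1/2}$.
Let $a(C)=\max_i|C\cap T_i|/s_i$ if $|C|\le s/\delta$, and $a(C)=0$ otherwise.
Let $\bar a=\sum_{C\in\cC}a(C)|C|/\|\cC\|$, so that $0\le\bar a\le1$.

\begin{lem}\label{lem:many}
For every non-empty clustering $\cC$ with exponent $\ell$ and every ground truth,
\[
P\le\hat F^*_w(\cC,\cT)\le\frac{\bar a}{1+\ell}+o(1).
\]
\end{lem}
\begin{proof}
Call $C$ \textit{close} if $|C|\le s/\delta$ and $|C\setminus T_i|\le(\ell-\delta)s$ for some $i$.
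By \eqref{eq:binom}, there are at most $k\,2^se^{(\ell-\delta)sL+s}$ close sets.
We have $k\le se^L$, $s/\delta\le s^{3/2}$ and $\|\cC\|\ge e^{\ell sL}$.
So the total weight of the close clusters is at most
\[
s^{5/2}e^{L+2s-\delta sL}=s^{5/2}e^{L+2s-\sqrt s\,L-s\sqrt L}=o(1).
\]
A cluster with $|C|>s/\delta$ has $F^*(C,\cT)\le\delta$.
Every remaining cluster satisfies, for all $i$,
\[
F^*(C,T_i)=\frac{|C\cap T_i|/s_i}{1+|C\setminus T_i|/s_i}\le\frac{a(C)}{1+(\ell-\delta)_+}\le\frac{a(C)}{1+\ell}+\delta .
\]
Taking the weighted average completes the proof.
\end{proof}

\begin{lem}\label{lem:build}
Fix $0<\mu<\nu$ and put $t=\lceil\mu s\rceil$.
Given disjoint sets $B_1,\dots,B_k$ of sizes $b_i\le s_i$, there is a clustering with exponent $\nu+o(1)$ such that, whenever $B_i\subseteq T_i$ for all $i$,
\[
R\ge\frac1n\sum_i\min\{s_i,b_i+t\}
\qquad\text{and}\qquad
P\ge\frac{b_1}{(1+\nu)s}-o(1).
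\]
\end{lem}
\begin{proof}
Put $u=\lfloor\nu s\rfloor$ and take $\cC=\cS\cup\cQ$, where
\[
\cS=\{B_i\cup E: 1\le i\le k,\ E\subseteq X,\ |E|\le t\}\setminus\{\emptyset\},\qquad
\cQ=\{B_1\cup E: E\subseteq X\setminus B_1,\ |E|=u\}.
\]
There are no outliers, because $t\ge1$.
The family $\cS$ contains a subset of $T_i$ of size $\min\{s_i,b_i+t\}$, which gives the bound on $R$.
By \eqref{eq:binom} and $\binom{n-b_1}{u}\ge(\frac{n-s}{u})^u$,
\begin{equation}\label{eq:counts}
|\cS|\le e^{(\mu+o(1))sL}\qquad\text{and}\qquad|\cQ|=e^{(\nu+o(1))sL}.
\end{equation}
Members of $\cS$ have size at most $s+t$, so $\cQ$ has weight $1-o(1)$.
Every $C\in\cQ$ has $F^*(C,T_1)\ge b_1/(s+u)$, which gives the bound on $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The function $m$ is non-decreasing and at most $1$, and it satisfies
\begin{equation}\label{eq:concave}
m(x')\le(x'/x)\,m(x)\qquad\text{for }0<x\le x'.
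\end{equation}

\textbf{Lower bound}:
Let $\cC$ have overlap at most $\Delta$ and exponent $\ell$.
We may assume that it scores at least $f$ against some ground truth.
For that ground truth $P\ge2f-1$, so Lemma~\ref{lem:many} gives $\ell\le\frac{2-2f}{2f-1}+o(1)$.
Also $|\cC|\le\Delta n$, and hence $\ell\le\Lambda+o(1)$.
Put $x=\min\{\ell+\eps,\Lambda\}$.
By \eqref{eq:concave}, $m(\ell+\eps)\le m(x)+o(1)$.
By Lemma~\ref{lem:many}, a score of at least $f$ requires $R\ge2f-1/(1+x)-o(1)$.
By Lemma~\ref{lem:few}, this has probability at most $e^{-(\rho-o(1))nL}$.

\textbf{Upper bound}:
Let $x=x(n)$ attain the minimum defining $\rho$.
It suffices to treat subsequences along which $x$ converges.
Fix $\eta>0$, and choose constants $0<\mu<\nu<\Lambda$ such that, for large $n$,
\[
m(\mu)\ge m(x)-\eta\qquad\text{and}\qquad\frac1{1+\nu}\ge\frac1{1+x}-\eta .
\]
If $x\to0$, any sufficiently small $\mu<\nu$ will do.
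Otherwise, take both just below the limit of $x$ and use \eqref{eq:concave}.

Since $\nu<\Lambda$, the number $r=2f-1/(1+\nu)$ is less than $1$.
Put $r'=\min\{1,r+\eta\}>r$ and $t=\lceil\mu s\rceil$.
Choose integers $0\le b_i\le(s_i-t)_+$ with the smallest sum subject to
\[
\sum_i\big(b_i+\min\{s_i,t\}\big)\ge r'n .
\]
This is possible because the largest choice makes the left side $n$.
Then increase $b_1$ to $s$, and apply Lemma~\ref{lem:build} to any disjoint sets $B_i$ of these sizes.
For large $n$, the resulting clustering has at most $\Delta$ clusters, since $\nu<\lambda$.
If $B_i\subseteq T_i$ for all $i$, then $R\ge r'$ and $P\ge1/(1+\nu)-o(1)$, so the score is at least $f$.
Finally,
\[
\sum_ib_i\le s+1+(r'-m(\mu))_+\,n\le(\rho+3\eta+o(1))\,n,
\]
and $s_i\ge\min\{\mu,1\}s$ whenever $b_i>0$.
So \eqref{eq:prob} gives $I_\Delta(f)\le(\rho+3\eta+o(1))\,nL$, and $\eta$ was arbitrary.
\end{proof}

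From now on the ground truth is balanced, so $L=\ln k$ and $m(x)=\min\{1,x\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Case $f\le1/2$}:
The family of all non-empty sets always has $R=1$.

\textbf{Case $3/4\le f\le1$}:
A score of $1$ requires $\cC=\cT$, so $I(1)$ is the entropy of $\cT$.
For $f<1$, apply Theorem~\ref{thm:general} with $\Lambda=\frac{2-2f}{2f-1}\le1$.
The function $x+1/(1+x)$ is increasing, so the minimum is attained at $\Lambda$.
It equals $1-\Lambda=\frac{4f-3}{2f-1}$.

\textbf{Case $1/2<f<3/4$}:
For the upper bound, fix $\theta\in(4f-2,1]$, and choose $\nu>1$ with $\theta/(1+\nu)>2f-1$.
Apply Lemma~\ref{lem:build} with $\mu=1$, $b_1=\lceil\theta s\rceil$, and all other $B_i$ empty.
If $B_1\subseteq T_1$, then $R=1$ and, for large $n$, $P\ge2f-1$.
By \eqref{eq:prob}, $I(f)\le(\theta+o(1))\,sL$.
Taking $\theta=1$ and $B_1=K$ proves the last statement of the theorem.

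For the lower bound, fix $\eta>0$ small enough that $\theta=4f-2-5\eta$ is positive.
Let $\cC$ be non-empty with exponent $\ell$, and put $x=\min\{1,\ell\}$.
By Lemma~\ref{lem:few}, $\Pr[R\ge x+\eta]\le e^{-(\eta-o(1))nL}$, which is less than $e^{-sL}$ for large $n$.
Suppose instead that $R<x+\eta$ and that the score is at least $f$.
For large $n$, Lemma~\ref{lem:many} gives
\[
2f\le x+\frac{\bar a}{1+x}+2\eta\le1+\frac{\bar a}2+2\eta,
\]
because the middle expression is non-decreasing in $x\ge0$.
Thus $\bar a\ge\theta+\eta$, so the clusters with $a(C)\ge\theta$ have total weight at least $\eta$.
For a fixed $C$ with $|C|\le s/\delta\le s\sqrt L$,
\[
\Pr[a(C)\ge\theta]\le k\binom{s}{\lceil\theta s\rceil}\Big(\frac{|C|}n\Big)^{\theta s}\le k\,2^s\Big(\frac{\sqrt L}{k}\Big)^{\theta s}=e^{-(\theta-o(1))sL}.
\]
Larger clusters have $a(C)=0$.
Markov's inequality, applied to the total weight of the clusters with $a(C)\ge\theta$, now gives $I(f)\ge(\theta-o(1))\,sL$.
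\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
First let $\Delta$ be fixed.
Note that $\phi_\Delta$ is a continuous increasing bijection of $[0,1]$.

\textbf{Upper bound}:
Fix $\rho'\in(\rho,1)$ and disjoint $s$-sets $B_1,\dots,B_j$, where $j=\lceil\rho'k\rceil$.
Take each $B_i$ together with $\Delta-1$ of its subsets of size $s-1$, and make every other object a single object cluster.
If $T_i=B_i$ for all $i\le j$, then $R\ge\rho'$ and $P\ge\Delta\rho'/(\Delta\rho'+1-\rho')-o(1)$.
The score is then at least $\phi_\Delta(\rho')-o(1)\ge f$.
By \eqref{eq:prob}, this event has probability at least $e^{-(\rho'+o(1))nL}$.

\textbf{Lower bound}:
Fix $\eta\in(0,f)$ and a non-empty $\cC$ with overlap at most $\Delta$. Define
\[
U_i=T_i\cap\bigcup\{C\in\cC:F^*(C,T_i)\ge\eta\},\qquad U=\bigcup_iU_i,\qquad z=\frac{|U|}n .
\]
We have $sF^*(T_i,\cC)\le|U_i|+\eta s$, so $R\le z+\eta$.
Similarly, $|C|F^*(C,\cT)\le|C\cap U|+\eta|C|$ for every $C\in\cC$.
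Put $c=|\bigcup\cC|/n\ge z$ and $W=\sum_{C\in\cC}|C\cap U|\le\Delta zn$.
Since $\|\cC\|\ge W+(c-z)n$,
\[
P-\eta\le\frac{cW}{W+(c-z)n}\le\frac{c\Delta z}{c+(\Delta-1)z}\le\frac{\Delta z}{1+(\Delta-1)z}.
\]
A score of at least $f$ therefore requires $z\ge\phi_\Delta^{-1}(f-\eta)$.

Each cluster in the definition of $U_i$ has size at most $s/\eta$ and contains at least $\eta s$ objects of $T_i$.
So there are at most $\Delta/\eta$ of them.
Let $\cD$ consist of the non-empty subsets of unions of at most $\Delta/\eta$ clusters of $\cC$, each of size at most $s/\eta$.
This family does not depend on $\cT$, and
\[
|\cD|\le(\Delta n+1)^{\Delta/\eta}\,2^{\Delta s/\eta^2}=e^{o(sL)}.
\]
Every non-empty $U_i$ belongs to $\cD$, so $z\le\hat F^*_w(\cT,\cD)$.
Lemma~\ref{lem:few}, applied to $\cD$, gives $I_\Delta(f)\ge(\phi_\Delta^{-1}(f-\eta)-o(1))\,nL$.
Now let $\eta\to0$.

\textbf{Growing overlap}:
Here $|\cC|\le\Delta n$ gives $\ell(\cC)=o(1)$, and a score of at least $f$ requires $R\ge2f-1$.
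So Lemma~\ref{lem:few} gives the lower bound.
The upper bound follows from the fixed case, because $I_\Delta(f)$ is non-increasing in $\Delta$ and $\phi_\Delta(\rho')\to(1+\rho')/2$ as $\Delta\to\infty$ for every $\rho'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{Case $f<f_s$}:
Fix $\eta\in(0,1)$ and a large integer $q$.
Choose disjoint $s$-sets $B_1,\dots,B_j$, where $j=\lceil\eta k\rceil$.
Split the other objects into $q$ blocks whose sizes are multiples of $s$ and at most $n/q+s$.
Let $\cS$ consist of the sets $B_i$ and all $s$-sets inside a block.
Let $\cQ$ consist of all $(2s-1)$-sets containing some $B_i$.
Then
\[
|\cS|\le(q^{1-s}+o(1))\,n^s\qquad\text{and}\qquad|\cQ|=j\binom{n-s}{s-1}=\Big(\frac{\eta}{s!}+o(1)\Big)n^s .
\]
Suppose that $T_i=B_i$ for $i\le j$ and that every other true cluster lies in a block.
The clustering $\cS\cup\cQ$ has no outliers, $R=1$, and $P\ge(1-|\cS|/|\cQ|)\frac{s}{2s-1}$.
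Since $2f_s=1+\frac s{2s-1}$, the score is at least $f$ once $q$ and then $n$ are large enough.
By \eqref{eq:prob}, and since a multinomial coefficient with $q$ parts on at most $n$ objects is at most $q^n$, the event has probability at least $(ek)^{-js}q^{-n}$.
Hence $I(f)\le(\eta+o(1))\,nL$ for every $\eta$.

\textbf{Case $f>f_s$}:
Given $\cC$, let $j$ be the largest element of $\{1,\dots,s-1\}$ with $|\cC|\ge n^j\ln n$, or $j=0$ if there is none.
If $j\ge1$, only $O(n^j)$ sets have $|C\setminus T_i|<j$ for some $i$, and each has size less than $2s$.
Their total weight is $o(1)$, so $P\le s/(s+j)+o(1)$.
This bound is trivial for $j=0$.
If $j=s-1$, the score is always at most $f_s+o(1)<f$.
Otherwise $|\cC|<n^{j+1}\ln n$, so $\ell(\cC)\le(j+1)/s+o(1)$.
The function $(j+1)/s+s/(s+j)$ increases with $j$ and equals $2f_s$ at $j=s-1$.
A score of at least $f$ therefore requires $R\ge\ell(\cC)+2(f-f_s)-o(1)$.
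Lemma~\ref{lem:few}, which does not need $s\to\infty$, finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:tradeoff}}\label{app:tradeoff}

\begin{proof}[Proof of part 1]
\textbf{Case $f\le1/2$}:
Let $\cC$ consist of all $2s$-sets containing $K$.
Every $C\in\cC$ has $F^*(C,K)=1/2$, and every true cluster $T\ne K$ has $F^*(T,K\cup T)=1/2$.
By \eqref{eq:bm}, $G(\cC,\cT)\ge1/2$.

\textbf{Case $1/2<f<\tau(\alpha)$}:
Here $f^2+\alpha f-\alpha<0$, so we can fix $\nu$ with $f/\alpha<\nu<1/f-1$.
Let $\cQ$ consist of all supersets of $K$ of size $s+\lfloor\nu s\rfloor$.
Let $\cS$ consist of all sets of size $t=\lceil fs\rceil\le s$, and take $\cC=\cQ\cup\cS$.
For large $s$, the family $\cQ$ has no outliers, and \eqref{eq:bm} gives
\[
\hat G(\cT,\cC)\ge\frac ts\ge f\qquad\text{and}\qquad\hat G(\cQ,\cT)\ge\frac1{1+\nu}>f .
\]
Pass from $\cQ$ to $\cC$ by inserting the members of $\cS$ one after another, growing each from a single object.
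A partly grown set is smaller than every other cluster present, and a fully grown set is new, so each change is a step.
There are $t\binom nt\le e^{(f+o(1))sL}$ steps.
As in \eqref{eq:counts}, $|\cQ|=e^{(\nu+o(1))sL}$, so each step changes $\hat G(\cdot,\cT)$ by at most $\kappa|\cQ|^{-\alpha}=e^{-(\alpha\nu-o(1))sL}$.
Since $\alpha\nu>f$, the total change is $o(1)$.
Hence $\hat G(\cC,\cT)\ge f$ for large $s$ and $k$, and so $G(\cC,\cT)\ge f$.
\end{proof}

\begin{proof}[Proof of part 2]
\textbf{The measure}:
For non-empty $\cA$, form a list with $|A|$ copies of $F^*(A,\cB)$ for each $A\in\cA$.
Let $g_\alpha(\cA,\cB)$ be the mean of its $h=\lceil\|\cA\|^\alpha\rceil$ smallest entries. Then
\[
\min_{A\in\cA}F^*(A,\cB)\le g_\alpha(\cA,\cB)\le g_1(\cA,\cB)=\hat F^*_w(\cA,\cB).
\]
Define $\hat G_\alpha$ by \eqref{eq:def} with $g_\alpha$ in place of $\hat F^*_w$, and let $G_\alpha$ be the minimum of its two directions.
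This is a symmetric, label invariant best-match measure with values in $[0,1]$.
If $\hat G_\alpha(\cA,\cB)=1$, then $\cA\subseteq\cB$.
It follows that $G_\alpha(\cA,\cB)=1$ exactly when $\cA=\cB$.

\textbf{Robustness}:
By the triangle inequality, adding an object to $A$ changes $F^*(A,\cB)$ by at most $1/(|A|+1)$.
A step therefore changes the existing entries by at most $1$ in total, inserts one entry from $[0,1]$, and increases $h$ by at most $1$.
Each of these three operations changes the sum of the $h$ smallest entries by at most $1$.
Allowing also for the new denominator, the mean changes by at most $4/h\le4\|\cA\|^{-\alpha}$.

\textbf{The threshold}:
Let $f>\tau(\alpha)$, so that
\[
\theta:=\max\{1-f,\ \alpha(1/f-1)\}<f .
\]
Fix $\cC$.
We may assume that $G_\alpha(\cC,\cT_0)\ge f$ for some balanced partition $\cT_0$, which we also fix.
Then $\cC$ is non-empty and $f\le g_\alpha(\cC,\cT_0)\le\hat F^*_w(\cC,\cT_0)$.
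By Lemma~\ref{lem:many}, $\ell(\cC)\le1/f-1+o(1)$.

Let $\cC_-=\{C\in\cC:F^*(C,\cT_0)<f\}$.
Fewer than $h$ entries of the list defining $g_\alpha(\cC,\cT_0)$ are below $f$.
Thus $|\cC_-|\le\|\cC\|^\alpha\le(n|\cC|)^\alpha$, and $\ell(\cC_-)\le\theta+o(1)$.
For $C\in\cC\setminus\cC_-$, the triangle inequality gives $F^*(T_i,C)\le1-f+F^*(T_i,\cT_0)$.
Hence, for every $i$,
\[
F^*(T_i,\cC)\le\theta+\big(F^*(T_i,\cC_-)-\theta\big)_++F^*(T_i,\cT_0).
\]
If $G_\alpha(\cC,\cT)\ge f$, then $R\ge f$.
One of the last two terms must then have average at least $(f-\theta)/2$ over $i$.
Apply Lemma~\ref{lem:few} to $\cC_-$, and to $\cT_0$, whose exponent is $1/s$.
Each of the two possibilities has probability at most $e^{-((f-\theta)/2-o(1))nL}$, and so
\[
I_{G_\alpha}(f)\ge\Big(\frac{f-\theta}2-o(1)\Big)\,n\ln k. \qedhere
\]
\end{proof}

\end{document}
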